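# Competing with the Global Optimum of Fixed-Rank Integer Matrix Factorization under Bounded Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonconvex penalties protect matrix factorization against outliers, but on general sparse data the algorithms that minimize them are only known to reach critical points. We show that the global optimum can be nearly matched when the task is to predict entries rather than to output factors. Entries of an $m\times n$ matrix arrive one at a time, with positions and values chosen by an adversary. Fix a rank $r$, an accuracy $\varepsilon>0$ and a bounded concave penalty. We give a polynomial-time algorithm whose expected total loss is at most $1+\varepsilon$ times that of the best rank-$r$ integer matrix with entries bounded by $2^B$, plus $O(NB^r\log(NB))$, where $N=m+n$. For the zero-one loss, the matrix may have $B$-bit rational entries. In earlier efficient methods, the additive term is exponential in $B$. No incoherence, random sampling or bound on the fraction of outliers is needed. For independent observations from any distribution, a variant reaches excess loss $\varepsilon$ in time $N\,\mathrm{poly}(B,\log N)$. We also show that the same guarantee is NP-hard to achieve with explicit factors, and that polynomial dependence on $r$ would break learning parity with noise.

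**Index Terms**—Robust matrix factorization, Nonconvex loss, Matrix completion, Online learning, Chinese remaindering

## I. INTRODUCTION

Low-rank models are a standard way to fill in a partially observed matrix, with uses ranging from recommendation to structure from motion. When some observations are grossly wrong, the choice of loss matters. The $\ell_1$-loss is more reliable than the square loss [2], but it still charges an outlier in proportion to its size. Yao [1] therefore used nonconvex penalties, such as the Geman and Laplace penalties, as the loss. The resulting RMF-NP algorithm works on sparse data, and its limit points are critical points.

However, a critical point can be far worse than the global optimum. Stronger guarantees usually restrict the data. Exact recovery results assume an incoherent matrix, full or random sampling, and outliers that are random or few in each row and column [3], [4]. Exact recovery from deterministic patterns has been shown under incoherence together with spectral conditions on the pattern [5], [6].

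Online matrix prediction [7]–[9] avoids these assumptions, but it pays for the range of the entries. If the entries are integers as large as $2^B$, its guarantees require $N2^{\Omega(B)}$ observations. For entries of size polynomial in $N$, this can exceed the size of the whole matrix. Yet a large range is the situation in which a bounded penalty differs most from the $\ell_1$-loss.

In this paper, we reduce this dependence on $B$ from exponential to polynomial for every fixed rank. The proposed algorithm, robust matrix prediction by Chinese remaindering (RMP-CR), uses two facts. First, modulo a prime $p$, an integer matrix of rank $r$ has at most $p^r$ distinct rows, however large or ill-conditioned it is. Its residues can therefore be predicted by convex optimization. Second, the residues modulo primes of size $O(B)$ form an error-correcting code. List decoding turns predictions of residues into a prediction of the entry with almost no extra loss.

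For every bounded concave penalty, RMP-CR comes within a factor $1+\varepsilon$ of the best rank-$r$ integer matrix, up to an additive $O(NB^r\log(NB))$. We also treat mixtures of matrices, exact correction of random outliers on arbitrary patterns, and nearly linear running time for independent observations. To our knowledge, even the case without outliers is new: a fixed-rank integer matrix with polynomially bounded entries can be predicted exactly, in any order and in polynomial time, with $N\,\mathrm{polylog}\,N$ expected mistakes.

The results have restrictions. The algorithm outputs predictions and not factors, and the additive term is exponential in $r$. Section IV gives hardness results for both. The comparison matrix must be integral, or rational for the zero-one loss, and the penalty must be bounded. We do not know whether these last two restrictions can be removed (Appendix A).

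**Notation:** We write $N=m+n$, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $e_c$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The field with $p$ elements is $\mathbb F_p$, and $\Delta_p$ is the set of distributions on it. For $z=a/b$ in lowest terms, $z\equiv c\pmod p$ means that $p\nmid b$ and $a\equiv cb\pmod p$. For $\pi\in\Delta_p$ we then put $\pi(z)=\pi(c)$, and we put $\pi(z)=0$ if $p\mid b$. For an integer $B\ge1$, let $\mathbb Q_B=\{a/b: a,b\in\mathbb Z,\ |a|\le2^B,\ 1\le b\le2^B\}$. The letter $C$ denotes absolute constants.

## II. REVIEW: RMF-NP AND ONLINE MATRIX PREDICTION

Let $(i_t,j_t,y_t)$, $t=1,\dots,T$, be the observed positions and values. Repetitions are allowed and act as weights. RMF-NP [1] considers

$$\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}}\ \sum_{t=1}^T\phi\big(|y_t-[UV^\top]_{i_tj_t}|\big)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\tag{1}$$

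where $\phi$ is concave and increasing. It repeatedly minimizes a convex upper bound on (1). The objective decreases, but the final value is not compared with the minimum.

Online prediction offers another way to measure success. In round $t$, the algorithm receives $(i_t,j_t)$, predicts a value $z$, and only then sees $y_t$. It pays $\ell_{y_t}(z)$, where $\ell_y(z)=\phi(|y-z|)$. Its total loss is compared with

$$\mathrm{OPT}=\min_{L\in\mathcal L}\sum_{t=1}^T\ell_{y_t}(L_{i_tj_t})$$

for a class $\mathcal L$ of matrices. Note that $\mathrm{OPT}$ is at most the objective in (1) at any factors whose product lies in $\mathcal L$.

Hazan, Kale and Shalev-Shwartz [7] treat convex Lipschitz losses. Their bound depends on a factorization norm of $L$, which is at least its largest entry. Christiano [8] and Awasthi et al. [9] allow any bounded loss when every row and column has one of $k$ labels, and [9] obtains regret $O(\sqrt{NkT})$. The latter work also gives evidence that efficient algorithms need polynomial dependence on $k$ in that generality. For matrix factorization, the labels are the possible rows of the factors, so $k$ is exponential in $B$. Table I compares these results with ours.

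**TABLE I.** The term $R$ in a loss bound $\mathrm{OPT}+\varepsilon T+R$ for rank-$r$ integer matrices with entries bounded by $2^B$. The rank, the loss and $\varepsilon$ are fixed.

| Method | Loss | $R$ | Time |
|---|---|---|---|
| Exponential weights over $\mathcal L$ | bounded | $O(NB)$ | exponential in $N$ |
| [7] | convex, Lipschitz | $O(N4^B\log N)$ | polynomial |
| [8], [9] | bounded | $N2^{\Theta(B)}$ | exponential in $B$ |
| RMP-CR | bounded concave penalty | $O(NB^r\log(NB))$ | polynomial |

## III. PROPOSED ALGORITHM

Section III-A specifies the losses, and Section III-B passes to finite fields. Section III-C predicts one residue, and Section III-D combines the residues. The complete algorithm and its guarantees are in Sections III-E and III-F. Section III-G gives the fast variant. All proofs are in Appendix B.

### A. Nonconvex Loss

**Assumption 1.** One of the following holds.

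- **(P)** The penalty $\phi:[0,\infty)\to[0,1]$ is concave and nondecreasing, with $\phi(0)=0$ and $\sup\phi=1$. It can be evaluated to any given precision in polynomial time. The set of admissible values is $\mathcal Y=\mathbb Z\cap[-2^B,2^B]$.
- **(Z)** The loss is the zero-one loss, so $\phi(0)=0$ and $\phi(a)=1$ for $a>0$. The set of admissible values is $\mathcal Y=\mathbb Q_B$.

The class $\mathcal L$ consists of all matrices of rank at most $r$ with entries in $\mathcal Y$. The observations $y_t$ are arbitrary rational numbers. For a distribution $\mu$ on $\mathcal Y$, let $\ell_y(\mu)$ be the expected loss of a prediction drawn from $\mu$.

Fix an accuracy $\alpha\in(0,1]$. We define the *width* $w$ of the loss as follows. In case (P), $w=2\omega$, where $\omega$ is the least positive integer with $\phi(\omega)\ge1-\alpha/8$. In case (Z), $w=1$.

For every $y$, we can compute a rational *gain* $g_y:\mathcal Y\to[0,1]$ with at most $w$ nonzero values such that

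$$1-\ell_y(z)-\alpha/8\ \le\ g_y(z)\ \le\ 1-\ell_y(z)\qquad(z\in\mathcal Y).\tag{2}$$

In case (P), round $1-\ell_y(z)$ down when $|y-z|<\omega$, and use zero otherwise. In case (Z), use $1-\ell_y$ itself. Thus boundedness of the penalty makes each observation reward only a few values. This is what allows us to work with residues.

### B. Reducing Modulo Small Primes

Let $\mathcal P$ be the set of primes in $(x,2x]$, and write $\operatorname{avg}_p$ for the average over $\mathcal P$. By the prime number theorem, there is an absolute constant $x_0\ge2$ such that $x^{|\mathcal P|}\ge2^x$ for all $x\ge x_0$. We always assume $x\ge x_0$. It follows that

$$\text{a nonzero integer of magnitude at most }2^h\text{ is divisible by at most a fraction }h/x\text{ of }\mathcal P.\tag{3}$$

**Lemma III.1.** *For every $L\in\mathcal L$, there are vectors $a_i^p,b_j^p\in\mathbb F_p^r$, $p\in\mathcal P$, with the following property. For each $(i,j)$, we have $L_{ij}\equiv a_i^p\cdot b_j^p\pmod p$ for all but a fraction at most $6r^2B/x$ of $\mathcal P$. If $L$ is integral, there are no exceptions.*

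Reduction modulo a small prime is classical fingerprinting. It was applied to integer inner products in communication complexity by Chattopadhyay, Lovett and Vinyals [10]. Predicting a label through the symbols of its codeword goes back to error-correcting output codes [11].

We transfer the gain to $\mathbb F_p$ by

$$g_y^p(c)=\max\{g_y(z):z\in\mathcal Y,\ z\equiv c\ (\mathrm{mod}\ p)\},$$

where an empty maximum is zero. Then $\|g_y^p\|^2\le w$.

### C. Predicting One Residue

Algorithm 1 handles one prime. Its matrices are indexed by the $m$ rows and by the $np$ pairs $(j,c)$, where $j$ is a column and $c\in\mathbb F_p$. It applies matrix multiplicative weights as in [7], with the second-order correction of [12] and the treatment of constraints in [13]. This is an instance of online local learning [8], [9]. We give a direct version whose running time is polynomial in $r$.

**Algorithm 1** Prediction modulo $p$, with step size $\eta$.

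1. Set $A_1=0$ and $\tau=Np^{r/2}$.
2. **for** $t=1,2,\dots$ **do**
3. Let $X_t=\tau e^{A_t}/\operatorname{tr}e^{A_t}$, and receive $(i_t,j_t)$.
4. Compute a rational vector $z_t$ within distance $\eta\sqrt w/2$ of $(X_t[i_t,(j_t,c)])_{c\in\mathbb F_p}$.
5. Output the Euclidean projection $\pi_t$ of $z_t$ onto $\Delta_p$, and put $d_t=z_t-\pi_t$.
6. Receive a gain vector $g_t\in\mathbb R^p$. If $\langle g_t,d_t\rangle>0$, put $\gamma_t=g_t-\langle g_t,d_t\rangle d_t/\|d_t\|^2$. Otherwise put $\gamma_t=g_t$.
7. Place $\gamma_t$ in the coordinates $(j_t,\cdot)$, and put $G_t=\frac12(e_{i_t}\gamma_t^\top+\gamma_te_{i_t}^\top)$.
8. Set $A_{t+1}=A_t+\eta G_t-\eta^2G_t^2$.
9. **end for**

**Proposition III.2.** *Let $0<\eta\le w^{-1/2}$. For every sequence with $\|g_t\|^2\le w$, and all $a_i,b_j\in\mathbb F_p^r$,*

$$\sum_{t=1}^T\Big(g_t(a_{i_t}\cdot b_{j_t})-\langle g_t,\pi_t\rangle\Big)\le p^{r/2}\Big(\frac{N\ln(pN)}\eta+\eta wT\Big).$$

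### D. Decoding the Residues

The predictions for different primes need not describe a common number. We therefore decode them into a distribution that gives every admissible value almost as much probability as its residues received on average.

**Proposition III.3.** *Let $0<\delta<1$ and $x\ge20B/\delta^2$. Given rational $\pi_p\in\Delta_p$ for $p\in\mathcal P$, one can compute a distribution $\mu$ on $\mathcal Y$ such that*

$$\mu(z)\ge\operatorname{avg}_p\pi_p(z)-\delta\qquad\text{for every }z\in\mathcal Y.$$

*The computation is deterministic and takes time polynomial in $x$ and the input length.*

The lattice step in the proof adapts the list decoder of Goldreich, Ron and Sudan [14] to fractions. Weighted decoding of these codes was studied in [15].

Unless stated otherwise, we now use the parameters

$$\delta=\frac\alpha{8w},\qquad x=\Big\lceil\max\Big\{x_0,\ \frac{1280\,r^2Bw^2}{\alpha^2}\Big\}\Big\rceil,\qquad \frac{\alpha}{4wp^{r/2}}\le\eta_p\le\frac{\alpha}{2wp^{r/2}},\tag{4}$$

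with $\eta_p$ rational. The next lemma bounds the excess nonconvex loss by quantities that are linear in the $\pi_p$.

**Lemma III.4.** *Let $\mu$ be decoded from $(\pi_p)$. For every $L\in\mathcal L$ and every $(i,j,y)$, with the vectors of Lemma III.1,*

$$\ell_y(\mu)-\ell_y(L_{ij})\le\operatorname{avg}_p\Big(g_y^p(a_i^p\cdot b_j^p)-\langle g_y^p,\pi_p\rangle\Big)+\frac\alpha2.$$

### E. Complete Algorithm

Algorithm 2 puts these steps together. Fix a rational $\phi_0$ with $0<\phi_0\le\phi(1/2)$. Call $z\in\mathcal Y$ a *hit* for $y$ if $|y-z|\le1/2$ in case (P), or if $z=y$ in case (Z). Steps 4 and 6 round confident predictions and ignore the rounds in which they succeed. This turns the error of $\alpha$ per round into a factor $1+\varepsilon$.

**Algorithm 2** Robust matrix prediction by Chinese remaindering (RMP-CR).

1. Set $\alpha=\varepsilon^2\phi_0/16$. Start one copy of Algorithm 1 for each $p\in\mathcal P$, with parameters (4).
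2. **for** $t=1,2,\dots$ **do**
3. Query all copies at $(i_t,j_t)$, and decode their outputs into $\mu_t$ by Proposition III.3.
4. If some $z$ has $\mu_t(z)\ge1-\varepsilon/4$, let $\nu_t$ be the point mass at $z$. Otherwise let $\nu_t=\mu_t$.
5. Predict a value drawn from $\nu_t$, and observe $y_t$.
6. If $\nu_t$ is a point mass at a hit for $y_t$, leave all copies unchanged. Otherwise update copy $p$ with $g_{y_t}^p$, for every $p$.
7. **end for**

### F. Loss Analysis

With $w$ and $x$ determined by $\alpha$ as above, define

$$R(\alpha)=\frac{4w}\alpha\,N(2x)^r\ln(2xN).$$

**Theorem III.5.** *Suppose Assumption 1 holds and $0<\varepsilon\le1$. For every sequence of observations, Algorithm 2 satisfies*

$$\sum_{t=1}^T\ell_{y_t}(\nu_t)\le(1+\varepsilon)\,\mathrm{OPT}+2R(\alpha),\qquad\alpha=\varepsilon^2\phi_0/16.$$

*Its running time is polynomial in $N,T,B,r,w,1/\alpha$ and the bit length of the observations. For fixed $r$, $\phi$ and $\varepsilon$, the additive term is $O(NB^r\log(NB))$.*

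The distributions $\nu_t$ are deterministic functions of the data, so the theorem also applies to adaptively chosen sequences. The rank may grow slowly. For the zero-one loss, or a fixed Geman or Laplace penalty, the additive term is $N^{1+o(1)}$ when $B,1/\varepsilon\le\mathrm{polylog}\,N$ and $r=o(\log N/\log\log N)$.

When outliers are in the majority, several matrices may explain different parts of the data. We can compete with all of them by predicting a list.

**Theorem III.6.** *In case (Z), let $K\ge1$ be an integer and $0<\varepsilon\le1$. There is a polynomial-time algorithm that outputs a random list of at most $K$ values before each $y_t$ is seen. For every sequence and all $L^1,\dots,L^K\in\mathcal L$, the expected number of rounds in which its list misses $y_t$ is at most*

$$\#\big\{t:\ y_t\notin\{L^1_{i_tj_t},\dots,L^K_{i_tj_t}\}\big\}+\varepsilon T+KR(\varepsilon/K).$$

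If outliers strike at random, the true values themselves can be restored. Their replacements may still be adversarial.

**Theorem III.7.** *Let $L$ be any integer matrix of rank at most $r$ with entries bounded by $2^B$. Fix any sequence of $T$ positions and any $q<1/2$. Suppose that, conditionally on $y_1,\dots,y_{t-1}$, we have $y_t=L_{i_tj_t}$ with probability at least $1-q$. Then a polynomial-time algorithm outputs $L_{i_tj_t}$ exactly, except on an expected fraction of the rounds of at most*

$$\frac C{1-2q}\sqrt{\frac{(CB)^r\,N\ln(CBN)}T}.$$

### G. Exploiting Sparsity

Algorithm 1 computes dense matrices. For independent observations, it can be replaced by a procedure that needs only sparse products. The main step finds a bounded rank-one matrix that correlates with the current residuals. It combines the updates of [16] with the sketching of [17].

**Lemma III.8.** *Given $T\ge N$ triples $(i_t,j_t,\xi_t)$ with $|\xi_t|\le1$, put*

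$$F(u,v)=\frac1T\sum_t\xi_tu_{i_t}v_{j_t},\qquad u\in[-1,1]^m,\ v\in[-1,1]^n.$$

*Let $\kappa,\beta\in(0,1)$ and $k=\lceil C\kappa^{-4}\ln(N/(\kappa\beta))\rceil$. There is a randomized algorithm that uses $T\,\mathrm{poly}(k)$ operations and has the following property. If $\max F\ge\kappa$, then with probability at least $1-\beta$ it returns $(u,v)$ with $F(u,v)\ge\kappa/(2k)$.*

Here an operation is an arithmetic step, a Gaussian draw or an evaluation of $\phi$. We use this lemma in a boosting procedure that follows the calibration and multiaccuracy argument of Gopalan et al. [18].

**Theorem III.9.** *Suppose Assumption 1 holds, let $0<\alpha\le1$, and take $x$ from (4). Let $\mathcal D$ be any distribution on triples $(i,j,y)$. There is an algorithm that uses $Nx^{O(r)}(\log N)^{O(1)}$ independent samples and operations and, with probability at least $1-1/N$, returns a predictor $(i,j)\mapsto\mu_{ij}$ with*

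$$\mathbb E_{\mathcal D}\,\ell_y(\mu_{ij})\le\min_{L\in\mathcal L}\mathbb E_{\mathcal D}\,\ell_y(L_{ij})+\alpha.$$

*Each prediction takes $x^{O(r)}(\log N)^{O(1)}$ operations. For fixed $r$, $\phi$ and $\alpha$, we have $x=O(B)$.*

## IV. LOWER BOUNDS

### A. Returning Factors

The guarantee of Theorem III.5 is out of reach for efficient methods that return rank-$r$ factors, unless $\mathrm P=\mathrm{NP}$. This follows from Håstad's theorem [19] by a standard reduction.

**Proposition IV.1.** *For each loss in Assumption 1, there is a constant $B$ with the following property. For $r=1$ and any fixed $c$, it is NP-hard to find a real matrix of rank at most one whose total loss on a given sequence is at most $\frac65\mathrm{OPT}+N^c$.*

### B. Dependence on the Rank

Learning parity with noise (LPN) in dimension $r$ asks to distinguish samples $(u,u\cdot s+e)$ from uniform pairs in $\mathbb F_2^r\times\mathbb F_2$. The secret $s$ is uniform and is shared by all samples. Each $u$ is uniform, and each $e$ equals one with probability $1/8$, independently. The best known running time is $2^{O(r/\log r)}$ [20]. The next reduction uses the correlation between an integer sum and its parity, in the spirit of [21].

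**Proposition IV.2.** *Let $r$ be odd, $B=\lceil\log_2(r+1)\rceil$ and $m=n$. Suppose an online algorithm for the zero-one loss runs in time $t_0$ on sequences of length $n^2$, and has expected loss at most $\mathrm{OPT}+n^2/(4(r+1))$ on each. Then LPN in dimension $r$ can be distinguished in time $t_0+\mathrm{poly}(n,r)$ with advantage at least $1/(2n(r+1))$.*

To interpret this, take $\varepsilon=1/(8(r+1))$ and fix $c>0$. A polynomial-time algorithm with additive term $N^{2-c}\,\mathrm{poly}(r,B,1/\varepsilon)$ would break LPN in polynomial time. One with additive term $N^{2-c}$ at rank $r=(\log N)^{1+c}$ would break it in time $2^{O(r^{1/(1+c)})}$. Hence, if LPN requires time $2^{r^{1-o(1)}}$, the range of ranks stated after Theorem III.5 is optimal for the zero-one loss up to a factor $(\log N)^{o(1)}$.

## V. CONCLUSION

We showed that, for fixed rank and a bounded concave penalty, a polynomial-time algorithm can predict almost as well as the best low-rank integer matrix. The positions and the outliers may be arbitrary. The overhead is nearly linear in the dimensions and polynomial in the bit length of the entries. The main open question is whether arbitrary real matrices can be handled with polylogarithmic dependence on the ratio between their range and the scale of the penalty.

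## APPENDIX A: DISCUSSION ON PARTICULAR PENALTIES

Let $\theta>0$ be the scale of the penalty.

- The Geman penalty $a/(a+\theta)$ has width $O(1+\theta/\alpha)$.
- The Laplace penalty $1-e^{-a/\theta}$ has width $O(1+\theta\ln(8/\alpha))$.
- The capped-$\ell_1$, MCP and SCAD penalties are constant beyond a threshold $\theta$. After normalization, they have width $O(1+\theta)$.
- The log-sum penalty is unbounded and is not covered.

Matrices on a finer grid can be rescaled to integers, with $\theta$ measured in grid units. The results are therefore useful when the inliers lie within a moderate number of grid units of an exactly low-rank matrix on that grid. They do not extend to real matrices simply by rounding. Rounding both factors to $b$ binary places and rescaling multiplies $\theta$ by $4^b$.

## APPENDIX B: PROOFS

### A. Lemma III.1

If $L$ is integral, its minors of order $r+1$ vanish modulo $p$. It then has rank at most $r$ over $\mathbb F_p$, and any factorization over that field gives the vectors.

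Otherwise, let $W$ be a nonsingular square submatrix of maximal order $k\le r$. Then $L_{ij}=u_i^\top W^{-1}v_j$. Here $u_i$ lists the entries of row $i$ in the columns of $W$, and $v_j$ lists the entries of column $j$ in the rows of $W$. Let $a_i^p$ and $b_j^p$ be the reductions of $u_i$ and $W^{-1}v_j$ modulo $p$, padded with zeros to length $r$. Use the zero vector when a reduction is undefined.

Let $D\le2^{r^2B}$ be the product of the denominators in $W$. Then $D\det W$ is a nonzero integer of magnitude at most $D\,k!\,2^{kB}\le2^{3r^2B}$. Multiply it by $D$ and by all denominators in $u_i$ and $v_j$. The result is a nonzero integer of magnitude at most $2^{6r^2B}$. If $p$ does not divide it, then $W$ is invertible modulo $p$, both reductions are defined, and the congruence holds. Now apply (3). ∎

### B. Proposition III.2

Put $Q=p^r$. In the space of real functions on $\mathbb F_p^r$, assign the vector $Q^{1/4}e_{a_i}$ to row $i$. Assign to $(j,c)$ the indicator of $\{a:a\cdot b_j=c\}$, multiplied by $Q^{-1/4}$. Their Gram matrix $H$ is positive semidefinite, and

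$$H[i,(j,c)]=\mathbf 1[a_i\cdot b_j=c],\qquad H[i,i]=\sqrt Q.$$

For each $j$, the block indexed by $(j,\cdot)$ is diagonal and has trace $\sqrt Q$. Hence $\operatorname{tr}H=\tau$.

We have $\|\gamma_t\|\le\|g_t\|\le\sqrt w$ and $G_t^2=\frac14(\|\gamma_t\|^2e_{i_t}e_{i_t}^\top+\gamma_t\gamma_t^\top)$. Therefore $\|\eta G_t\|\le1/2$ and $\langle G_t^2,H\rangle\le w\sqrt Q/2$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+G}\le\operatorname{tr}(e^Ae^G)$ for symmetric $A$ and $G$. Together with $e^{s-s^2}\le1+s$ for $|s|\le1/2$, it gives

$$\operatorname{tr}e^{A_{t+1}}\le\operatorname{tr}e^{A_t}\cdot\big(1+\eta\langle G_t,X_t\rangle/\tau\big).$$

Consequently,

$$\frac{\langle A_{T+1},H\rangle}\tau\le\ln\operatorname{tr}e^{A_{T+1}}\le\ln(pN)+\frac\eta\tau\sum_t\langle G_t,X_t\rangle.$$

Substituting the definition of $A_{T+1}$, we obtain

$$\sum_t\langle G_t,H-X_t\rangle\le\frac{\tau\ln(pN)}\eta+\frac{\eta wT\sqrt Q}2.\tag{5}$$

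Let $u_t\in\Delta_p$ be the point mass at $a_{i_t}\cdot b_{j_t}$. Since $\pi_t$ is a projection, $\langle d_t,u_t-\pi_t\rangle\le0$. By construction, $g_t-\gamma_t$ is a nonnegative multiple of $d_t$, and $\langle\gamma_t,d_t\rangle\le0$. Thus

$$\langle g_t,u_t-\pi_t\rangle\le\langle\gamma_t,u_t-\pi_t\rangle\le\langle\gamma_t,u_t-z_t\rangle\le\langle G_t,H-X_t\rangle+\eta w/2.$$

Summing over $t$ and using (5) proves the claim. ∎

### C. Proposition III.3

Put $s=|\mathcal P|$ and $\sigma(z)=\operatorname{avg}_p\pi_p(z)$. Suppose first that each $\pi_p$ is a point mass at some $\rho_p$. Then $\sigma(z)=|S_z|/s$, where $S_z=\{p\in\mathcal P:z\equiv\rho_p\}$. Let $Z=\{z\in\mathcal Y:\sigma(z)>\delta\}$.

*Existence of $\mu$.* Let $z=a/b$ and $z'=a'/b'$ be distinct and in lowest terms. Every prime in $S_z\cap S_{z'}$ divides $ab'-a'b$, a nonzero integer of magnitude at most $2^{2B+1}$. By (3), $|S_z\cap S_{z'}|/s\le3B/x\le\delta^2/5$. By the Bonferroni inequality, any $k$ distinct values satisfy

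$$\sum\sigma(z)\le1+\delta^2k^2/10.\tag{6}$$

If $Z$ contained $k=\lceil2/\delta\rceil\le3/\delta$ values, (6) would give $2<1.9$. Hence $|Z|\le3/\delta$, and (6) yields

$$\sum_{z\in Z}(\sigma(z)-\delta)\le1+|Z|\big(\delta^2|Z|/10-\delta\big)\le1.$$

Give mass $\sigma(z)-\delta$ to each $z\in Z$, and add the remaining mass to $0$.

*Finding $Z$.* Let $P=\prod_{p\in\mathcal P}p\le x^{2s}$, and compute $\rho$ with $\rho\equiv\rho_p\pmod p$ for all $p$. Put $d=\lceil4/\delta\rceil\le5/\delta$. The coefficient vectors of integer polynomials $f$ of degree at most $d$ with $f(\rho)\equiv0\pmod P$ form a lattice of dimension $d+1$ and determinant $P$. The LLL algorithm [22] finds in polynomial time a nonzero $f$ in this lattice with

$$\|f\|\le2^{d/4}P^{1/(d+1)}\le2^{d/4}x^{\delta s/2}.$$

Take $z=a/b\in Z$ in lowest terms. The integer $b^df(a/b)$ is divisible by all primes in $S_z$, whose product exceeds $x^{\delta s}$. On the other hand,

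$$|b^df(a/b)|\le\sqrt{d+1}\;2^{Bd}\|f\|\le2^{2Bd}x^{\delta s/2}\le x^{\delta s}.$$

The last step uses $2Bd\le10B/\delta\le\delta x/2$ and $2^x\le x^s$. Hence $f(z)=0$. The rational roots of $f$ can be found in polynomial time [22], and testing them gives $Z$.

*General distributions.* For $\zeta\in[0,1)$, let $\rho_p(\zeta)$ be the first residue in the order $0,\dots,p-1$ at which the cumulative mass of $\pi_p$ exceeds $\zeta$. For uniform $\zeta$, this residue has distribution $\pi_p$. The tuple $(\rho_p(\zeta))_p$ is constant on each of at most $\sum_pp$ intervals. Decode each tuple as above, and average the resulting distributions with the interval lengths as weights. The required inequality is linear, so averaging preserves it. ∎

### D. Lemma III.4

The parameters (4) satisfy the hypothesis of Proposition III.3. By (2), that proposition and the definition of $g_y^p$,

$$1-\ell_y(\mu)\ge\sum_zg_y(z)\mu(z)\ge\operatorname{avg}_p\sum_zg_y(z)\pi_p(z)-\delta w\ge\operatorname{avg}_p\langle g_y^p,\pi_p\rangle-\alpha/8.$$

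For each prime that is not exceptional in Lemma III.1, we have $g_y(L_{ij})\le g_y^p(a_i^p\cdot b_j^p)$. The exceptional fraction is at most $\alpha/8$. Using (2) again,

$$1-\ell_y(L_{ij})\le\operatorname{avg}_pg_y^p(a_i^p\cdot b_j^p)+\alpha/4.$$

Subtracting the first bound from the second proves the lemma. ∎

### E. Theorem III.5

Fix $L\in\mathcal L$. Let $S$ be the set of rounds in which the copies are updated. On these rounds, each copy behaves exactly as Algorithm 1 run on that subsequence. Proposition III.2 and (4) bound its regret by $\alpha|S|/2+R(\alpha)$. Lemma III.4 then gives

$$\sum_{t\in S}\ell_{y_t}(\mu_t)\le\sum_{t\in S}\ell_{y_t}(L_{i_tj_t})+\alpha|S|+R(\alpha).\tag{7}$$

Put $\Lambda=\sum_{t\in S}\ell_{y_t}(\nu_t)$. Step 4 ensures that $\mu_t\ge(1-\varepsilon/4)\nu_t$. So the left side of (7) is at least $(1-\varepsilon/4)\Lambda$.

We claim that $\ell_{y_t}(\nu_t)\ge\varepsilon\phi_0/4$ for every $t\in S$. If $\nu_t$ is a point mass, its value is not a hit, and its loss is at least $\phi_0$. Otherwise every value has mass below $1-\varepsilon/4$, while at most one admissible value has loss below $\phi_0$. This proves the claim.

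It follows that $\alpha|S|\le\varepsilon\Lambda/4$, and (7) becomes

$$(1-\varepsilon/2)\Lambda\le\sum_{t\in S}\ell_{y_t}(L_{i_tj_t})+R(\alpha).$$

Now use $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$. In a round outside $S$, the prediction is a hit, so it minimizes $\ell_{y_t}$ over $\mathcal Y$. Adding these rounds gives the loss bound.

For the running time, there are at most $x$ copies, with matrices of order at most $2xN$ and $\|A_t\|\le T$. The numbers $\ln\tau$ and $\ln(1/\eta_p)$ are polynomially bounded. A Taylor expansion with polynomially many terms and bits therefore gives $z_t$, which we round to the precision required in step 4. The remaining steps are rational computations of polynomial size and calls to Proposition III.3. ∎

### F. Theorem III.6

Use (4) with $\alpha=\varepsilon/K$ and $w=1$. In each round, decode the outputs $\pi_p$ into $\mu$. Lay intervals of lengths $\min\{1,K\mu(z)\}$ end to end, starting at zero. List those $z$ whose interval meets $\zeta+\mathbb Z$, where $\zeta$ is uniform in $[0,1)$. The list has at most $K$ elements, and it contains $z$ with probability $\min\{1,K\mu(z)\}$.

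If $y_t\notin\mathcal Y$, every $L^k$ misses it, and we make no update. Otherwise put $f(\pi)=\min\{1,K\pi(y_t)\}$. Update copy $p$ with $g=g_{y_t}^p$ if $K\pi_p(y_t)<1$, and with $g=0$ if not. Then $Kg$ is a supergradient of the concave function $f$ at $\pi_p$.

Apply Lemma III.1 to each $L^k$. Let $\bar u_p$ be the average of the $K$ point masses at the resulting residues for position $(i_t,j_t)$. We have

$$f(\bar u_p)-f(\pi_p)\le K\langle g,\bar u_p-\pi_p\rangle.$$

Averaging Proposition III.2 over the $K$ matrices bounds the sum of the right side over all rounds by $\varepsilon T/2+KR(\alpha)$.

If some $L^k$ has the value $y_t$ at this position, then $\operatorname{avg}_pf(\bar u_p)\ge1-\alpha/8$. By Proposition III.3 and concavity, the list contains $y_t$ with probability at least $\operatorname{avg}_pf(\pi_p)-K\delta$. Since $K\delta=\varepsilon/8$, these three bounds give the theorem. ∎

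### G. Theorem III.7

Use the zero-one gains, $\delta=1/4$ and $x=\lceil\max\{x_0,320B\}\rceil$. We may assume $T\ge N\ln(2xN)$, since the bound is trivial otherwise. Choose a rational $\eta\le1$ within a factor two of $\sqrt{N\ln(2xN)/T}$. Update every copy in every round, and output a most likely value under the decoded distribution $\mu_t$.

Write $L_t=L_{i_tj_t}$. If $y_t=L_t$, the regret of copy $p$ against $L$ in round $t$ equals $1-\pi_{p,t}(L_t)$. In every case it is at least $-(1-\pi_{p,t}(L_t))$. Its conditional expectation given the past is therefore at least $(1-2q)(1-\pi_{p,t}(L_t))$.

Since $L$ is integral, no prime is exceptional in Lemma III.1. Proposition III.2 gives

$$\mathbb E\sum_t\big(1-\operatorname{avg}_p\pi_{p,t}(L_t)\big)\le\frac C{1-2q}\sqrt{(2x)^rNT\ln(2xN)}.$$

A wrong output requires $\mu_t(L_t)\le1/2$, and hence $\operatorname{avg}_p\pi_{p,t}(L_t)\le3/4$. Each wrong output thus contributes at least $1/4$ to the sum. ∎

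### H. Lemma III.8

Index by $a$ the rows and columns that occur. Let $d_a$ be the number of triples containing $a$, divided by $2T$. Then $\sum_ad_a=1$. Let $M$ be the symmetric matrix of the quadratic form $(u,v)\mapsto F(u,v)$, and put $D=\operatorname{Diag}(d)$. Since $\sum_b|M_{ab}|\le d_a$, the matrix $\hat M=D^{-1/2}MD^{-1/2}$ has norm at most one.

Suppose $\max F\ge\kappa$. The maximum is attained at a sign vector, so there is a unit vector $\psi$ with $\psi_a^2=d_a$ and $\psi^\top\hat M\psi\ge\kappa$.

*The iteration.* Put $\zeta=\kappa^2/25$ and start with $S=0$. At each step, let $X=e^S/\operatorname{tr}e^S$. As explained below, compute a matrix $Z$ with $k$ columns and $\|Z\|_F=1$ such that $\tilde X=ZZ^\top$ satisfies

$$|\langle\hat M,\tilde X-X\rangle|\le\zeta/2,\qquad\sum_a|\tilde X_{aa}-X_{aa}|\le\zeta/2.\tag{8}$$

If $\langle\hat M,\tilde X\rangle<\kappa-\zeta$, put $G=\hat M$. Otherwise, if $\sum_a|d_a-\tilde X_{aa}|>\zeta$, put $G=\operatorname{Diag}(\operatorname{sign}(d_a-\tilde X_{aa}))$. If neither condition holds, stop. Whenever $G$ is defined, replace $S$ by $S+\zeta G/4$.

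In both cases, $\|G\|\le1$ and $\langle G,\psi\psi^\top-X\rangle\ge\zeta/2$. The potential $\ln\operatorname{tr}e^S-\psi^\top S\psi$ is nonnegative and starts at most at $\ln N$. By Golden–Thompson and $e^s\le1+s+s^2$ for $|s|\le1$, each update lowers it by at least $\zeta^2/8-\zeta^2/16$. There are thus at most $16\zeta^{-2}\ln N$ updates. We abort if this limit is exceeded.

*The output.* At termination, normalize the rows of $Z$ to unit length, choosing any unit vector for a zero row. Call the result $\hat Z$. Then

$$\|D^{1/2}\hat Z-Z\|_F^2=\sum_a\Big(\sqrt{d_a}-\sqrt{\tilde X_{aa}}\Big)^2\le\zeta.$$

Both $D^{1/2}\hat Z$ and $Z$ have Frobenius norm one, so

$$\langle M,\hat Z\hat Z^\top\rangle\ge\kappa-\zeta-2\sqr\zeta\ge\kappa/2.$$

The left side is the sum of $F$ over the $k$ columns of $\hat Z$. Return the best column.

*The sketch.* Draw a fresh standard Gaussian matrix $\Gamma$ with $k$ columns, and let $Z$ be $e^{S/2}\Gamma$ scaled to Frobenius norm one. For a fixed positive semidefinite $J$, the quantity $k^{-1}\operatorname{tr}(\Gamma^\top e^{S/2}Je^{S/2}\Gamma)$ is a nonnegative combination of squared Gaussians. By Bernstein's inequality, it lies within a factor $1\pm\zeta/20$ of $\operatorname{tr}(Je^S)$, except with probability $2e^{-\zeta^2k/C}$.

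Apply this to $J=I+\hat M$ and to all $J=e_ae_a^\top$, and take a union bound over the steps. This gives (8) with $\zeta/4$ in place of $\zeta/2$. Finally, $S$ has $O(T)$ nonzero entries and norm $O(\zeta^{-1}\ln N)$. A Taylor polynomial of degree $O(\zeta^{-1}\ln N)$ computes $e^{S/2}\Gamma$ with relative error at most $\zeta/100$. This preserves (8) and costs $T\,\mathrm{poly}(k)$ operations. ∎

### I. Theorem III.9

Fix $p\in\mathcal P$, and let $Y=g_y^p\in[0,1]^p$ for $(i,j,y)\sim\mathcal D$. We maintain a function $h(i,j)\in[0,1]^p$, initially zero. Let $\hat c(i,j)$ be the first coordinate at which $h(i,j)$ is largest.

A *test* is either the function $f(i,j)=-e_{\hat c(i,j)}$, or a bilinear function $f(i,j)=u_iv_je_c$ with $c\in\mathbb F_p$, $u\in[-1,1]^m$ and $v\in[-1,1]^n$. Its *advantage* is $\mathbb E\langle Y-h,f\rangle$.

Put $\kappa=\alpha/(8p^{r+1})$ and $\lambda=\kappa/(4k)$. Here $k$ comes from Lemma III.8 with $\beta=(Nx^r)^{-C}$, for a sufficiently large $C$.

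In each iteration, draw $O((N+\ln(p/\beta))/\lambda^2)$ fresh samples. With probability at least $1-\beta$, all empirical advantages are within $\lambda$ of the true ones. Indeed, by bilinearity it suffices to check sign vectors $u,v$, so Hoeffding's inequality and a union bound over $p2^N+1$ tests apply.

For each $c$, run Lemma III.8 on the residuals $(Y-h)_c$. If a returned test or the test $-e_{\hat c}$ has empirical advantage at least $2\lambda$, call it $f$. Replace $h$ by $h+\lambda f$, clipped coordinatewise to $[0,1]$. If there is no such test, stop.

Each update uses a test with true advantage at least $\lambda$ and $\|f\|\le1$. It therefore lowers $\mathbb E\|Y-h\|^2$ by at least $\lambda^2$. This quantity starts at most at $w$, so there are at most $w/\lambda^2=x^{O(r)}(\log N)^{O(1)}$ updates. By the choice of $\beta$, the total failure probability over all primes and iterations is at most $1/N$.

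At termination, the test $-e_{\hat c}$ has advantage at most $3\lambda\le2\kappa$. By Lemma III.8, every bilinear test has empirical advantage below $\kappa$, and hence true advantage at most $2\kappa$. For any $a_i,b_j\in\mathbb F_p^r$,

$$e_{a_i\cdot b_j}=\sum_{a\in\mathbb F_p^r}\sum_{c\in\mathbb F_p}\mathbf 1[a_i=a]\,\mathbf 1[a\cdot b_j=c]\,e_c$$

is a sum of $p^{r+1}$ bilinear tests. Therefore

$$\mathbb E\,Y_{a_i\cdot b_j}\le\mathbb E\,h_{a_i\cdot b_j}+\frac\alpha4\le\mathbb E\,h_{\hat c}+\frac\alpha4\le\mathbb E\,Y_{\hat c}+\frac\alpha2.$$

To predict at $(i,j)$, take $\pi_p$ to be the point mass at $\hat c(i,j)$ for each prime, and decode. The expectation of Lemma III.4 gives the loss bound.

We store $h$ as its list of updates and evaluate one entry by replaying them, at a cost of $O(p)$ per update. This gives the stated bounds on samples and operations. ∎

### J. Proposition IV.1

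Consider $E$ equations $s_as_b=\sigma_e$ in variables $s_a\in\{\pm1\}$. For every $\zeta>0$, it is NP-hard to distinguish systems in which some assignment violates at most $(1/4+\zeta)E$ equations from those in which every assignment violates at least $(5/16-\zeta)E$ [19].

Choose $A=2^B$ with $\phi(A)\ge0.99$. Use one row for each variable and one column for each equation. For equation $e$, observe $A$ at $(a,e)$ and $\sigma_eA$ at $(b,e)$. Repeat every observation $k=\lceil1000N^c\rceil$ times.

An assignment with $V$ violations gives a rank-one matrix with entries $\pm A$ and loss at most $kV$. Conversely, take any real matrix $uv^\top$ and use the signs of $u$ as an assignment, with zeros assigned arbitrarily. Each violated equation has an observed entry at which $uv^\top$ is zero or has the wrong sign. This costs at least $0.99k$.

In the first kind of instance, a matrix as in the proposition would therefore give an assignment with at most

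$$\frac{1.2(1/4+\zeta)E+0.001}{0.99}<(5/16-\zeta)E$$

violations, for $\zeta=0.001$. This distinguishes the two kinds. ∎

### K. Proposition IV.2

Given an $n\times n$ array of bits, draw each $y_{ij}$ independently and uniformly among the numbers in $\{0,\dots,r\}$ whose parity is the given bit. Feed all $n^2$ entries to the algorithm. Accept if its prediction in a uniformly chosen round is correct.

If the bits are uniform, the $y_{ij}$ are independent and uniform. The acceptance probability is then at most $1/(r+1)$.

Suppose instead that the bits are $u_i\cdot s_j+e_{ij}$ modulo two, with independent uniform $u_i,s_j$ and independent noise. The integer inner products $L_{ij}=u_i^\top s_j$ form a matrix in $\mathcal L$. It agrees with each $y_{ij}$ with probability $\frac78\cdot\frac2{r+1}$. The assumed guarantee gives acceptance probability at least

$$\frac7{4(r+1)}-\frac1{4(r+1)}=\frac3{2(r+1)}.$$

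The two probabilities differ by at least $1/(2(r+1))$.

Finally, take $n$ LPN challenge samples and place their bits in a uniformly chosen column. Generate the earlier columns from the same vectors $u_i$, with fresh secrets and noise. Fill the later columns with uniform bits. The acceptance probabilities of these hybrids telescope, so the advantage is at least $1/(2n(r+1))$. ∎
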